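\documentclass[conference]{IEEEtran}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\pr}{\mathbb P}
\newcommand{\ex}{\mathbb E}
\newcommand{\mc}{\mathcal}
\newcommand{\id}{\mathrm{id}}
\newcommand{\err}{\mathrm{err}}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Exact De-Anonymization in Random Graphs with Community Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An anonymized social network can be re-identified by aligning it with a public network sampled from the same relationships. Onaran, Garg and Erkip gave conditions under which the maximum a posteriori (MAP) attack identifies every user of a network with two communities. This paper gives a short, self-contained proof of their theorem. The proof consists of a lower bound on node degrees and a first moment count. It needs no cycle decomposition, no generating function for dependent edges, and no case distinction on the number of mismatched users. The same argument applies to any number of communities, and it reaches the known sharp threshold for communities of equal size.
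\end{abstract}

\section{Introduction}
\label{intro}

Deleting the names from a social network leaves its pattern of connections intact. An attacker who holds a second, labeled network on the same people can compare the two patterns and restore the names, as Narayanan and Shmatikov showed on real data~\cite{ns}. Pedarsani and Grossglauser~\cite{pg} modeled the two networks as independent edge samples of one Erd\H{o}s-R\'enyi graph, and found conditions under which every user can be identified.

Onaran, Garg and Erkip~\cite{oge} extended this model to graphs with communities. They showed that the MAP attack minimizes a weighted count of mismatched edges. Their main theorem gives conditions for this attack to succeed with two communities of arbitrary relative size. The difficulty is that the mismatches created by a wrong matching are dependent. In~\cite{oge} this is handled by a balanced three-coloring of the cycles that the matching induces on node pairs. An optimized Chernoff bound is then applied to each color class, with separate counts of the pairs inside and between communities.

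Later analyses give better thresholds. For one community, Cullina and Kiyavash~\cite{ck16,ck17} and Wu, Xu and Yu~\cite{wxy} compute generating functions along the cycles. R\'acz and Sridhar~\cite{rs21} bound such functions recursively to obtain the sharp threshold for two balanced communities, and Yang and Chung~\cite{yc} extend this to more balanced communities and all vanishing densities. These two proofs need separate arguments for matchings with few and with many errors. A second approach searches for a large partial matching whose common edges form a graph of high minimum degree~\cite{ckmp,grs,rs23}; see~\cite{hm,vassaux} for related estimators aimed at partial recovery. The closest work to ours is~\cite{rs23}, which allows unequal edge probabilities. It uses a reduction to maximal partial matchings and an exponential moment bound for dependent edges. It also requires edge probabilities at most $n^{-\alpha+o(1)}$ with $\alpha>1/2$, where $n$ is the number of users, so it does not cover the whole range of~\cite{oge}.

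In this paper we prove the theorem of~\cite{oge} from two observations. First, with high probability the number of edges that each user has in both networks is at least a small fixed fraction of its mean. On this single event, any wrong matching that competes with the true one must create many accidental agreements. Second, at least a third of these agreements can be chosen so that no two involve a common node pair, and the probability of such a family is a plain product. Each accidental agreement is less likely than a true one by a factor that tends to zero. This absorbs every constant lost along the way, so no precise calculation is needed.

We first reprove the form of the MAP estimate and then bound its probability of error. No result from the papers above is used in the proofs. Remark~\ref{credit} records where the ingredients come from.

\section{System Model}

We use the model of~\cite{oge}. A set $V$ of $n$ users is divided into known communities $C_1,\dots,C_k$ of sizes $n_1,\dots,n_k$. A \emph{pair} is a two-element subset of $V$. Each pair $e$ is an edge of the underlying graph $g$ independently with probability $p_e$, where $p_e=p_{ij}$ if $e$ joins $C_i$ to $C_j$. We write $p_{\max}=\max_e p_e$ and assume $p_{\max}<1$.

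Each of the graphs $g_1$ and $g_2$ retains each edge of $g$ with probability $s\in(0,1]$, all choices being independent. In $g_2$, user $v$ is then renamed $\pi_0(v)$. Here $\pi_0$ is drawn independently and uniformly from the set $\Pi$ of permutations of $V$ that map every community to itself. The attacker sees the resulting edge sets $E_{g_1}$ and $E_{g_2}$ and wants to find $\pi_0$. A permutation acts on pairs by $\pi(\{u,v\})=\{\pi(u),\pi(v)\}$.

The expected number of edges at $v$ that survive in both samples is
\[
d_v=s^2\sum_{e\ni v}p_e .
\]
All parameters, including $s$, may vary with $n$. Logarithms are natural.

\section{Maximum a Posteriori De-Anonymization}

In this section we identify the MAP attack and compare it with the attack that simply counts mismatched edges. Let $a_e$ and $b_e$ be the indicators of $e\in E_{g_1}$ and $e\in E_{g_2}$.

\begin{defn}
The weighted and unweighted costs of a permutation $\pi$ are
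\[
\Delta_\pi=\sum_e\omega_e\,|a_e-b_{\pi(e)}|,\qquad
\Delta'_\pi=\sum_e|a_e-b_{\pi(e)}|,
\]
where
\[
\omega_e=\log\frac{1-p_es(2-s)}{p_e(1-s)^2}.
\]
If $s=1$ or $p_e=0$, we take $\omega_e=\infty$ and $\infty\cdot0=0$. The corresponding probabilities of error are
\begin{align*}
P_{\err}&=\pr\{\Delta_\pi\le\Delta_{\pi_0}\text{ for some }\pi\in\Pi,\ \pi\ne\pi_0\},\\
P'_{\err}&=\pr\{\Delta'_\pi\le\Delta'_{\pi_0}\text{ for some permutation }\pi\ne\pi_0\}.
\end{align*}
\end{defn}

Thus ties count as errors, and in $P'_{\err}$ the competing permutation need not respect the communities.

\begin{theorem}[{\cite[Theorem~1]{oge}}]\label{mapthm}
Given $g_1$ and $g_2$, the posterior probability of $\pi\in\Pi$ is proportional to $\exp(-\Delta_\pi/2)$. In particular, the MAP estimate is $\argmin_{\pi\in\Pi}\Delta_\pi$.
\end{theorem}

\begin{proof}
The law $Q_e$ of $(a_e,b_{\pi_0(e)})$ is given by $Q_e(1,1)=p_es^2$, $Q_e(1,0)=Q_e(0,1)=p_es(1-s)$ and $Q_e(0,0)=1-p_es(2-s)$. Hence
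\[
Q_e(x,y)=\sqrt{Q_e(x,x)Q_e(y,y)}\,\exp(-\omega_e|x-y|/2).
\]
For $\pi\in\Pi$ we have $Q_{\pi(e)}=Q_e$, so the likelihood $\prod_eQ_e(a_e,b_{\pi(e)})$ equals
\[
\exp(-\Delta_\pi/2)\prod_e\sqrt{Q_e(a_e,a_e)Q_e(b_e,b_e)}.
\]
The last product does not depend on $\pi$, and the prior is uniform.
\end{proof}

As in~\cite{oge}, the optimality of the MAP estimate lets us drop the weights. The factor $2$ below accounts for ties.

\begin{corollary}\label{unweighted}
$P_{\err}\le 2P'_{\err}$.
\end{corollary}

\begin{proof}
Condition on $g_1$ and $g_2$, and let $\mu$ be the largest posterior probability. The unweighted attack succeeds for at most one value of $\pi_0$, so it errs with probability at least $1-\mu$. The weighted attack errs with probability $1-\mu$ if the posterior has a unique maximizer, and otherwise $\mu\le1/2$. In both cases it errs with probability at most $2(1-\mu)$. Now average over $g_1$ and $g_2$.
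\end{proof}

\section{Probability of Error}

We now turn to the main theorem, in which $k=2$, $p=p_{11}=p_{22}$ and $q=p_{12}$.

\begin{theorem}[{\cite[Theorem~2]{oge}}]\label{mainthm}
Let $n_1,n_2\to\infty$ and $q\le p\to0$. Suppose that for $(i,j)=(1,2)$ and $(i,j)=(2,1)$,
\begin{equation}\label{hyp}
s\left(1-\sqrt{1-s^2}\right)\left(p+2\,\frac{n_j}{n_i}\,q\right)\ge\frac{3\log n_i}{n_i}.
\end{equation}
Then $P_{\err}\to0$. That is, $\pi_0$ is asymptotically almost surely the unique minimizer of $\Delta_\pi$ over $\Pi$.
\end{theorem}

We deduce this from the following bound. Its proof never mentions the communities and is valid for arbitrary probabilities $p_e$.

\begin{prop}\label{bound}
Let $0<\eta<1$, and put
\[
\gamma=1-\eta-\eta\log(1/\eta),\qquad Z=\sum_{v\in V}\exp(-\gamma d_v).
\]
If $p_{\max}\le\exp(-12/\eta)$, then $P'_{\err}\le 2Z/\eta$.
\end{prop}

\begin{proof}
We may assume $Z\le1/2$, since otherwise the bound exceeds $1$. After conditioning on $\pi_0$ and renaming the nodes of $g_2$, we may also assume $\pi_0=\id$.

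\emph{Step 1: Every node has many common edges.}
Let $H=E_{g_1}\cap E_{g_2}$. The degree $\deg_H(v)$ is a sum of independent indicators with total mean $d_v$, so $\ex[\eta^{\deg_H(v)}]\le\exp(-(1-\eta)d_v)$. By Markov's inequality,
\begin{align*}
\pr\{\deg_H(v)<\eta d_v+1\}
&\le\eta^{-\eta d_v-1}\exp(-(1-\eta)d_v)\\
&=\eta^{-1}\exp(-\gamma d_v).
\end{align*}
Hence, outside an event of probability at most $Z/\eta$,
\begin{equation}\label{degree}
\deg_H(v)\ge\eta d_v+1\quad\text{for all }v\in V.
\end{equation}

\emph{Step 2: A competing permutation has a witness.}
For $\pi\ne\id$, let $S_\pi$ be the set of nodes that $\pi$ moves, let $\mc E_\pi$ be the set of pairs that it moves, and put
\[
D_\pi=\sum_{v\in S_\pi}d_v,\qquad
M_\pi=\{e\in\mc E_\pi: a_e=b_{\pi(e)}=1\}.
\]
A \emph{witness} for $\pi$ is a set $F\subseteq M_\pi$ such that
\begin{equation}\label{witness}
F\cap\pi(F)=\emptyset\quad\text{and}\quad|F|\ge\eta D_\pi/6.
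\end{equation}
We claim that $\pi$ has a witness whenever \eqref{degree} holds and $\Delta'_\pi\le\Delta'_{\id}$.

We have $\Delta'_\pi=|E_{g_1}|+|E_{g_2}|-2\sum_ea_eb_{\pi(e)}$, and a pair fixed by $\pi$ contributes the same term for $\pi$ as for $\id$. So $\Delta'_\pi\le\Delta'_{\id}$ means that $|M_\pi|\ge|H\cap\mc E_\pi|$. If $v\in S_\pi$, then every pair containing $v$ is moved, except possibly $\{v,\pi(v)\}$. Therefore
\[
|M_\pi|\ge|H\cap\mc E_\pi|\ge\frac12\sum_{v\in S_\pi}(\deg_H(v)-1)\ge\frac{\eta D_\pi}{2}.
\]
Choose $F\subseteq M_\pi$ maximal subject to $F\cap\pi(F)=\emptyset$. No pair in $M_\pi$ is fixed by $\pi$, so maximality gives $M_\pi\subseteq F\cup\pi(F)\cup\pi^{-1}(F)$. Thus $|F|\ge|M_\pi|/3$, and $F$ is a witness.

\emph{Step 3: Witnesses are unlikely.}
Here we do not condition on \eqref{degree}. Fix $\pi\ne\id$ and a set $F\subseteq\mc E_\pi$ satisfying \eqref{witness}. The event $F\subseteq M_\pi$ places one requirement on each of $2|F|$ distinct pairs. By independence,
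\[
\pr\{F\subseteq M_\pi\}=\prod_{e\in F}(sp_e)(sp_{\pi(e)})\le p_{\max}^{|F|}\prod_{e\in F}s^2p_e .
\]
By \eqref{witness} and the hypothesis on $p_{\max}$, we have $p_{\max}^{|F|}\le\exp(-2D_\pi)$. Also $\sum_{e\in\mc E_\pi}s^2p_e\le D_\pi$, because every moved pair contains a moved node. Summing over $F$ gives
\begin{align*}
\pr\{\pi\text{ has a witness}\}
&\le\exp(-2D_\pi)\prod_{e\in\mc E_\pi}(1+s^2p_e)\\
&\le\exp(-D_\pi).
\end{align*}
At most $m!$ permutations have a given $m$-element set as $S_\pi$. Since $\gamma\le1$ and $Z\le1/2$,
\begin{align*}
\sum_{\pi\ne\id}\exp(-D_\pi)
&\le\sum_{m\ge2}m!\sum_{|S|=m}\;\prod_{v\in S}\exp(-d_v)\\
&\le\sum_{m\ge2}Z^m\le Z.
\end{align*}
By Step~2, an error requires that \eqref{degree} fails or that some $\pi\neq\id$ has a witness. Hence $P'_{\err}\le Z/\eta+Z\le2Z/\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mainthm}]
Let $v\in C_i$, where we may assume $n_i\ge2$. Since $1-\sqrt{1-s^2}\le s$, condition \eqref{hyp} gives
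\begin{align*}
d_v&=s^2\big((n_i-1)p+n_jq\big)\\
&\ge\tfrac12s^2(n_ip+2n_jq)\ge\tfrac32\log n_i.
\end{align*}
Take $\eta=1/20$. Then $\gamma>4/5$ because $\log20<3$, and so $\exp(-\gamma d_v)\le n_i^{-6/5}$. As $p_{\max}=p\to0$, Proposition~\ref{bound} eventually applies. Together with Corollary~\ref{unweighted}, it yields
\[
P_{\err}\le80\left(n_1^{-1/5}+n_2^{-1/5}\right)\to0.\qedhere
\]
\end{proof}

A smaller choice of $\eta$ gives a stronger result.

\begin{corollary}\label{sharp}
Fix $\epsilon>0$, and let $n\to\infty$ and $p_{\max}\to0$. Then $P_{\err}$ and $P'_{\err}$ tend to $0$ in each of the following cases.
\begin{enumerate}
\item[(a)] The number $k$ is fixed, every $n_i\to\infty$, and $d_v\ge(1+\epsilon)\log n_i$ for all $i$ and all $v\in C_i$.
\item[(b)] The communities are arbitrary, and $d_v\ge(1+\epsilon)\log n$ for all $v\in V$.
\end{enumerate}
\end{corollary}

\begin{proof}
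Since $\gamma\to1$ as $\eta\to0$, we can fix $\eta$ with $\delta=\gamma(1+\epsilon)-1>0$. Then $Z\le\sum_in_i^{-\delta}$ in case (a), and $Z\le n^{-\delta}$ in case (b). Apply Proposition~\ref{bound} and Corollary~\ref{unweighted}.
\end{proof}

\begin{remark}
The statement in~\cite{oge} has an additional term $\omega(n_i^{-1})$ on the right of \eqref{hyp}, which we do not need. The calculation there ends with the coefficient $2$ in \eqref{hyp} replaced by $1$. That is a more restrictive hypothesis, and it is the form quoted in~\cite{rs21,yc}. We have proved the theorem with the stated coefficient $2$. The single community corollary of~\cite{oge} follows from Corollary~\ref{sharp} with $k=1$.
\end{remark}

\begin{remark}
The factor $1+\epsilon$ in Corollary~\ref{sharp} cannot be replaced by $1-\epsilon$, as shown in~\cite{ck16} for one community and in~\cite{cskm} for communities of equal size. Achievability at this threshold was known in the settings of~\cite{ck17,wxy,rs21,yc,rs23}. Case (b) with $k=n$ allows arbitrary probabilities $p_e$. It gives the degree condition of~\cite[Theorem~III.5]{rs23}, for the edge mismatch attack, with $p_{\max}\to0$ in place of polynomial decay. On the other hand, our requirement on $p_{\max}$ is numerically severe. Unlike~\cite{ck16,wxy}, the argument says nothing about densities such as $p=1/4$.
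\end{remark}

\begin{remark}\label{credit}
Cancelling the fixed pairs and summing over permutations by the nodes they move goes back to~\cite{pg,oge}. In~\cite{wxy} the true agreements are bounded once for each set of moved nodes, outside the union bound over permutations. The use of minimum degree comes from~\cite{ckmp,grs,rs23}, and degree thresholds proportional to the mean appear in~\cite{hm}. In particular, Step~1 is the standard estimate also used in~\cite[Lemma~IV.1]{rs23}, and our bound has the same shape as~\cite[Theorem~IV.3]{rs23}. Bounding an upper tail by counting disjoint families is the method of Erd\H{o}s and Tetali~\cite{et}; see the survey~\cite{jr}. The factor $3$ in Step~2 has the same origin as the three colors in~\cite{oge}: each pair interacts with at most two others. Our contribution is to combine the degree bound with the count of witnesses, which replaces the analysis of dependent sums in the earlier proofs.
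\end{remark}

\section{Conclusion}

We have proved the de-anonymization theorem of Onaran, Garg and Erkip from a degree bound and a first moment count. When the underlying graph has vanishing density, the communities enter the argument only through the expected number of edges that each user has in both networks. For this reason one proof covers communities of any number and size.

\begin{thebibliography}{99}

\bibitem{ns}
A.~Narayanan and V.~Shmatikov, ``De-anonymizing social networks,'' in \emph{Proc. IEEE Symp. Security and Privacy}, 2009, pp.~173--187.

\bibitem{pg}
P.~Pedarsani and M.~Grossglauser, ``On the privacy of anonymized networks,'' in \emph{Proc. ACM SIGKDD}, 2011, pp.~1235--1243.

\bibitem{oge}
E.~Onaran, S.~Garg, and E.~Erkip, ``Optimal de-anonymization in random graphs with community structure,'' arXiv:1602.01409, 2016.

\bibitem{ck16}
D.~Cullina and N.~Kiyavash, ``Improved achievability and converse bounds for Erd\H{o}s-R\'enyi graph matching,'' in \emph{Proc. ACM SIGMETRICS}, 2016, pp.~63--72.

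\bibitem{ck17}
D.~Cullina and N.~Kiyavash, ``Exact alignment recovery for correlated Erd\H{o}s-R\'enyi graphs,'' arXiv:1711.06783, 2017.

\bibitem{wxy}
Y.~Wu, J.~Xu, and S.~H. Yu, ``Settling the sharp reconstruction thresholds of random graph matching,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~8, pp.~5391--5417, 2022.

\bibitem{rs21}
M.~Z. R\'acz and A.~Sridhar, ``Correlated stochastic block models: Exact graph matching with applications to recovering communities,'' in \emph{Proc. NeurIPS}, 2021, pp.~22259--22273.

\bibitem{yc}
J.~Yang and H.~W. Chung, ``Graph matching in correlated stochastic block models for improved graph clustering,'' arXiv:2309.05182, 2023.

\bibitem{ckmp}
D.~Cullina, N.~Kiyavash, P.~Mittal, and H.~V. Poor, ``Partial recovery of Erd\H{o}s-R\'enyi graph alignment via $k$-core alignment,'' arXiv:1809.03553, 2018.

\bibitem{grs}
J.~Gaudio, M.~Z. R\'acz, and A.~Sridhar, ``Exact community recovery in correlated stochastic block models,'' in \emph{Proc. COLT}, 2022, pp.~2183--2241.

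\bibitem{rs23}
M.~Z. R\'acz and A.~Sridhar, ``Matching correlated inhomogeneous random graphs using the $k$-core estimator,'' arXiv:2302.05407, 2023.

\bibitem{hm}
G.~Hall and L.~Massouli\'e, ``Partial recovery in the graph alignment problem,'' arXiv:2007.00533, 2020.

\bibitem{vassaux}
L.~Vassaux, ``Graph alignment in sparse inhomogeneous models via self-overlap,'' arXiv:2607.14948, 2026.

\bibitem{cskm}
D.~Cullina, K.~Singhal, N.~Kiyavash, and P.~Mittal, ``On the simultaneous preservation of privacy and community structure in anonymized networks,'' arXiv:1603.08028, 2016.

\bibitem{et}
P.~Erd\H{o}s and P.~Tetali, ``Representations of integers as the sum of $k$ terms,'' \emph{Random Structures \& Algorithms}, vol.~1, no.~3, pp.~245--261, 1990.

\bibitem{jr}
S.~Janson and A.~Ruci\'nski, ``The infamous upper tail,'' \emph{Random Structures \& Algorithms}, vol.~20, no.~3, pp.~317--342, 2002.

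\end{thebibliography}

\end{document}
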